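# Potential Functions for Counterfactual Action Divergences: Decision Entropy Is Not an Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for contextual bandits are analyzed by summing an uncertainty measure along a trajectory of actions. For linear and kernel models a log-determinant controls this sum, and Xu and Zeevi suggested that a potential function also explains their "decision entropy" for general function classes. We determine how far this picture extends. Every class has a concave potential that matches its worst-case sum within a factor of 4. In contrast, potentials with diminishing returns, which include the usual notions of information gain, can fail completely. For every $\epsilon>0$ we construct a class whose decision entropy, eluder dimension and log-cardinality are at most $T^\epsilon$, while every such potential is $\Omega(T)$. Finally, we show that the uncertainty is exactly a gradient if and only if it is the logarithmic derivative of a homogeneous multi-affine polynomial. The decision entropy is then the rank of a matroid, and the model need not be linear.

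## 1 Introduction

### 1.1 Motivation

The UCCB principle of Xu and Zeevi [1] reduces a contextual bandit to its "fixed-$x$-models," obtained by freezing the context. In each of these, a *counterfactual action divergence* measures how much is still unknown about an action after other actions have been played. The regret is governed by the largest possible sum of these divergences along a trajectory. Up to logarithms, this sum is the *decision entropy*.

Xu and Zeevi offer an interpretation of this quantity [1, Section 3.3]. If the divergence were the discrete gradient of a potential function, the sum would be independent of the path, and the entropy would be the range of the potential. This is a good description of linear models, where the potential is a log-determinant. That function is concave, has diminishing returns, and has increments determined exactly by the divergence. It is natural to ask which of these properties survive under general function approximation.

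> *Q1: Is small decision entropy always certified by a potential that behaves like an information gain?*
>
> *Q2: For which models is the divergence itself a gradient?*

### 1.2 Contributions

**Concave potentials always exist.** Every model has a concave potential that is within a factor of 4 of the worst-case sum, at all horizons simultaneously (Theorem 1).

**Information gains need not exist.** Our main result answers Q1 in the negative. There are models on which UCCB has regret $\tilde O(T^{1/2+\epsilon})$, yet no potential with diminishing returns improves on counting the rounds by more than a constant factor (Theorem 2). Thus no choice of kernel, prior or matroid can replace the eluder dimension in general. A second construction has decision entropy $O(\log^2T)$ and forces information gain $T^{1-\epsilon}$ (Theorem 3).

**A characterization of path independence.** For Q2, we show that path independence alone forces the existence of a generalized determinant, and with it a sharp form of the elliptical potential lemma (Theorem 4). Conversely, every homogeneous multi-affine real stable polynomial with nonnegative coefficients is such a determinant (Theorem 5).

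### 1.3 Fixed-$x$-models and their potentials

Fix a context and drop it from the notation. A *model* consists of a finite action set $\mathcal A$, a class $\mathcal G$ of functions $\mathcal A\to[0,1]$, and a true function $f^*\in\mathcal G$. We record past actions by a count vector $\mu\in\mathbb R_+^{\mathcal A}$, and write $|\mu|=\sum_b\mu_b$ and $e_a$ for the unit vectors. With $\mathcal H=\{g-f^*:g\in\mathcal G\}$, the smallest divergence allowed in [1] is

$$
V(a\|\mu)=\sup_{h\in\mathcal H:\ h(a)\ne0}\ \frac{h(a)^2}{\sum_b\mu_b\,h(b)^2}, \tag{1}
$$

where $\sup\emptyset=0$ and division by zero gives $\infty$. Its worst-case sum is

$$
D_T=\max_{a_1,\dots,a_T}\ \sum_{t=1}^T 1\wedge V(a_t\|\mu_{t-1}),\qquad \mu_t=e_{a_1}+\dots+e_{a_t}.
$$

An algorithm does not know $f^*$, so we also consider $\bar V\ge V$ and $\bar D_T\ge D_T$, defined with $\mathcal H=\mathcal G-\mathcal G$. Theorems 1 and 4 hold for both versions. Our separations bound the larger version from above and use only the smaller one in the lower bound.

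Suppose that each fixed-$x$-model has initial actions that make $\bar V$ finite, and satisfies $\bar D_T\le\mathcal E_x\operatorname{poly}(\log T)$. Then Theorem 2 of [1] bounds the regret of UCCB-IA over a finite class $\mathcal F$ by $\tilde O(\sqrt{\mathbb E_x[\mathcal E_x]\,T\log|\mathcal F|})$.

**Definition 1 (potential and information gain).** A *potential* is a function $\Phi:\mathbb N^{\mathcal A}\to\mathbb R$ with $\Phi(0)=0$ and

$$
\Phi(\mu+e_a)-\Phi(\mu)\ \ge\ 1\wedge V(a\|\mu)\qquad\text{for all }\mu,a. \tag{2}
$$

It is an *information gain* if it also has diminishing returns, meaning that the left side of (2) is nonincreasing in every coordinate of $\mu$. We write $\gamma_T(\Phi)=\max_{|\mu|\le T}\Phi(\mu)$.

Telescoping gives $D_T\le\gamma_T(\Phi)$. The function $\Phi(\mu)=|\mu|$ is always an information gain, with $\gamma_T=T$. The following all have diminishing returns:

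- kernel log-determinants [3];
- the mutual information between a parameter and conditionally independent observations [10];
- matroid ranks and coverage functions;
- nonnegative combinations and increasing concave transforms of the above.

### 1.4 Related literature

**Eluder dimension and sums of divergences.** The eluder dimension is due to Russo and Van Roy [2]. Regularized versions of $D_T$ appear in [5, 6], and Qin and Zhang [7] use a related sequential quantity to extend the guarantees of [1] to few oracle calls. For linear and kernel models these sums are bounded by log-determinants [3, 4].

**Eluder dimension versus information gain.** Huang et al. [8] show that the two notions are equivalent for reproducing kernel Hilbert spaces. The closest separation we know is that of Li et al. [9]: parities on $d$ bits have eluder dimension $O(d)$, but need exponential dimension as generalized linear models. Parities do have a small information gain in the sense of Definition 1, obtained by applying Lemma 1 below to rank over $\mathbb F_2$. Theorem 2 rules out all potentials with diminishing returns at once.

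**Techniques.** Our main construction uses the generator of Nisan and Wigderson [11], with an information-theoretic hybrid argument in the spirit of Trevisan [12]. Linear programs over polymatroids similar to ours occur in index coding, where Blasiak et al. [13] amplify gaps by lexicographic products. Lemma 1 uses the sampling idea of Clarkson and Shor [14]. Extracting a potential from a worst-case value is the Bellman function method; see [15]. The link between negatively dependent polynomials and matroids is developed in [16, 17].

### 1.5 Organization

Section 2 answers Q1 and explains the ideas behind the separation. Section 3 answers Q2, and Section 4 lists open problems. Full proofs are in the appendices.

## 2 Potentials for general function classes

### 2.1 A concave potential always exists

**Theorem 1 (concave potentials).** *Every model has a potential $\Phi$ that extends to a concave function on $\mathbb R_+^{\mathcal A}$ and satisfies $\gamma_T(\Phi)\le4D_T$ for all $T\geq 1$.*

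In this sense the potential function interpretation is always valid. Concavity implies that an action becomes less valuable when it is repeated. Diminishing returns asks for more: the action must not become more valuable when *other* actions are played. The divergence $V$ has this stronger property, so one might expect some good potential to inherit it.

### 2.2 The separation

**Theorem 2 (decision entropy is not an information gain).** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $T$, some model with values in $\{0,\frac12,1\}$ and $T^{O(1/\epsilon)}$ actions satisfies*

$$
\log_2|\mathcal G|\le T^\epsilon,\qquad \bar D_T\le T^\epsilon,\qquad \gamma_T(\Phi)\ge cT\ \text{ for every information gain }\Phi .
$$

**Remark.** Every term of an eluder sequence, at any scale, has $\bar V>1$. So the eluder dimension of $\mathcal G$ is also at most $T^\epsilon$. A maximal sequence of actions with infinite divergence provides the initialization required in [1]. With a single context and $\mathcal F=\mathcal G$, UCCB-IA therefore has regret $\tilde O(T^{1/2+\epsilon})$. The same bound with any information gain in place of $\bar D_T$ is vacuous.

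The proof uses (2) only when some $g$ equals $f^*$ on all past actions and differs from it by $\frac12$ at $a$. Adding a regularizer $\lambda\le1$ to the denominator of (1) therefore changes $c$ by a factor of at most 4.

### 2.3 Key ideas underlying the separation

**Key idea 1: passing to zero sets.** Let $\mathcal Z$ be a family of subsets of a finite set $A$, to be thought of as zero sets of error functions. We say that $a$ is *separated* from $S$ if some $Z\in\mathcal Z$ contains $S$ but not $a$. A sequence is *eluding* if each term is separated from its predecessors. The *height* $\operatorname{ht}(\mathcal Z)$ is the largest length of an eluding sequence.

For a set function $r$, write $r(a\mid S)=r(S\cup\{a\})-r(S)$. We say that $r$ *certifies* $\mathcal Z$ if $r(a\mid S)\ge1$ whenever $a$ is separated from $S$. A *polymatroid* is a monotone submodular set function with $r(\emptyset)=0$. The divergence of the indicator functions $\mathbf 1_{A\setminus Z}$ is

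$$
V_{\mathcal Z}(a\|\mu)=\max_{Z\in\mathcal Z:\ a\notin Z}\ \frac1{\mu(A\setminus Z)} .
$$

**Lemma 1 (zero sets).** *For the divergence $V_{\mathcal Z}$ and all $T\ge1$:*

1. *$D_T\le2\operatorname{ht}(\mathcal Z)\log(eT)$.*
2. *If a polymatroid $r$ certifies $\mathcal Z$, then some information gain has $\gamma_T\le2r(A)\log(eT)$.*
3. *Some polymatroid with $r(A)\le2^{\operatorname{ht}(\mathcal Z)}$ certifies $\mathcal Z$.*

Conversely, if $\Phi$ is an information gain for $V_{\mathcal Z}$, then $S\mapsto\Phi(\mathbf 1_S)$ is a certifying polymatroid. So we need a family of small height for which every certifying polymatroid is large.

An *instance of size $n$ and value $R$* is a triple $(A,\mathcal Z,W)$. Here $W=(W(1),\dots,W(n))$ is a random sequence of distinct elements of $A$, and $\mathbb E\,r(W)\ge R$ for every polymatroid $r$ that certifies $\mathcal Z$. Inside $r$, we identify a sequence with its set of entries.

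**Key idea 2: moving the value to a transversal.** Take disjoint copies $\{u\}\times A$ of an instance, indexed by a finite set $U$. A set with at most one point in each copy contains no long eluding sequence of any copy. Diminishing returns can nevertheless force such a set to carry a fixed fraction of the value.

**Definition 2 (transversal).** A *$p$-transversal* of an instance of size $n$ is a random sequence $B=(x_1,\dots,x_n)$ of points $x_c=(u_c,a_c)\in U\times A$, with distinct $u_c$, that has the following property. For each $c$, it can be realized jointly with discrete random variables $\xi,W',i$ such that:

- (T1) $u_c$ is a function of $\xi$, and $W'$ is a copy of $W$ independent of $u_c$.
- (T2) $a_c=W'(i)$, where $i$ is uniform on $[n]$ and independent of $(\xi,W')$.
- (T3) Given $\xi$, each $x_b$ with $b\ne c$ takes each of its possible values with probability at least $p$.

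The possible values of $B$, viewed as sets, are called *blocks*. The *depth* of $B$ is the largest length of a sequence that lies within one block and is eluding for the family of blocks.

In words, one point can be resampled freely while each of the other points moves among at most $1/p$ positions.

**Lemma 2 (transfer).** *Let $B$ be a $p$-transversal of an instance of value $R$. If a polymatroid $r$ on $U\times A$ certifies $\mathcal Z$ in every copy, then $\mathbb E\,r(B)\ge R/(1+1/p)$.*

**Key idea 3: stacking.** We now place a new family of copies on top of every block, and repeat this $M$ times. Values multiply under this operation, while heights only add.

**Lemma 3 (stacking).** *Suppose that an instance $(A,\mathcal Z,W)$ of size $n$ and value $R$ has a $p$-transversal $B$ of depth $\ell$. Let $A^+=[M]\times U\times A$, and let $\mathcal Z^+$ consist of all sets*

$$
\bigcup_{l<j}\big(\{l\}\times B_l\big)\ \cup\ \big(\{j\}\times\{u\}\times Z\big), \tag{3}
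$$

*where $j\in[M]$, the $B_l$ are blocks, $u\in U$ and $Z\in\mathcal Z$. Let $W^+$ consist of $M$ independent copies of $B$, one in each layer $\{l\}\times U\times A$. Then $(A^+,\mathcal Z^+,W^+)$ is an instance of size $Mn$ and value $MR/(1+1/p)$, and*

$$
\operatorname{ht}(\mathcal Z^+)\le\operatorname{ht}(\mathcal Z)+M(\ell+3).
$$

### 2.4 Proof sketch of Theorem 2

Start from a single point and apply Lemma 3 a constant number $J$ of times, with $M\approx T^{1/J}$. At each stage, encode the elements of $A$ as bit strings and let $B$ list the outputs of a Nisan–Wigderson generator. Two outputs share fewer than $J$ seed bits, so $p=2^{1-J}$. The seed has $\tilde O(M)$ bits, and its length bounds both the depth and the logarithm of the number of blocks.

The final instance has size $M^J$, value $2^{-J^2}M^J$ and height $\tilde O(M^2)$. We turn each zero set into a function by placing random signs outside it. The signs keep the divergence small for all pairs of functions, as $\bar D_T$ requires.

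### 2.5 Polylogarithmic decision entropy

If the class may be large, a different transversal achieves $p=\frac12$ with logarithmic depth.

**Theorem 3 (polylogarithmic entropy).** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that, for every $T\ge2$, some finite model satisfies*

$$
\bar D_t\le C\log^2T\cdot\log(et)\ \text{ for all }t\ge1,\qquad \gamma_T(\Phi)\ge cT^{1-\epsilon}\ \text{ for every information gain }\Phi .
$$

**Remark.** The functions in this model have very different amplitudes, so the bound on $\bar D_t$ relies on (1) being unregularized, as it is in [1]. For the divergence $V$, amplitudes are irrelevant and the class can be taken binary. The proof and Lemma 1 together show that, in the worst case over families of height $L$, the smallest certifying polymatroid has total value between $2^{\Omega(\sqrt L)}$ and $2^L$.

## 3 Path independent models

We now ask for equality in place of (2). In linear models, the exact increment of the log-determinant is $\log(1+V)$, so we allow a change of units. Throughout this section we discard actions at which all of $\mathcal H$ vanishes.

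**Definition 3 (path independence).** A *gauge* is a function $\psi:(0,\infty)\to\mathbb R$ with $\psi(v)/v\to1$ as $v\to0$. A model is *path independent* if there are a gauge $\psi$ and a function $\Psi$ such that $\Psi(\mu+e_a)-\Psi(\mu)=\psi(V(a\|\mu))$ for all $a$ and all integer vectors $\mu\ge\mathbf 1$.

### 3.1 The generalized determinant

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Theorem 4 (characterization of path independence).** *A model is path independent if and only if there is a nonzero homogeneous multi-affine polynomial $P$, with nonnegative coefficients, such that*

$$
V(a\|\mu)=\frac{\partial_aP(\mu)}{P(\mu)}\qquad\text{for all }a\text{ and all }\mu\ge0\text{ with }P(\mu)>0. \tag{4}
$$

*In that case, with $d=\deg P$:*

1. *On the positive orthant, $\log P$ is concave, has diminishing returns, and has increments $\log(1+V)$.*
2. *The monomials of $P$ are the bases of a matroid of rank $d$.*
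3. *If $a_1,\dots,a_d$ are the variables of a monomial with the largest coefficient, then every continuation satisfies*
$$\sum_{t=d+1}^T\log\big(1+V(a_t\|\mu_{t-1})\big)\le\log\binom Td .$$
*Moreover, $D_T\ge d\log T-O(1)$ as $T\to\infty$.*
4. *The gauge $\psi(v)=v$ works if and only if $\mathcal A$ splits into groups such that $1/V(a\|\mu)$ is the total count of the group of $a$.*

By part 3, the decision entropy is the integer $d$. By part 4, the divergence is literally a discrete gradient only when it is that of a multi-armed bandit, possibly with duplicated arms.

### 3.2 Illustrative models

A real polynomial is *stable* if it has no zero whose coordinates all have positive imaginary part.

**Theorem 5 (stable polynomials occur).** *Let $P$ be a homogeneous multi-affine real stable polynomial with nonnegative coefficients, in which every variable appears. Then there is a model, with $f^*=0$, whose divergence $V$ satisfies (4).*

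**Example 1 (linear action model).** For a linear model with actions spanning $\mathbb R^d$, we have $P(\mu)=\det\sum_a\mu_a\,aa^\top$. By the Cauchy–Binet formula, its monomials are the linear bases.

**Example 2 (a model that is not linear).** The Vámos matroid has rank 4 and is not representable over any field. The sum of the monomials of its bases is stable [18]. Since (4) determines $P$ up to a constant factor, Theorem 5 gives a path independent model whose divergence is not that of any linear model.

Enlarging a class to a path independent one does not escape the separation.

**Corollary 1.** *Any path independent model that contains the model of Theorem 2, with the same actions and the same $f^*$, has decision entropy $d\ge cT$.*

## 4 Conclusion and future directions

Of the three properties of the log-determinant, concavity is available for every function class. Diminishing returns can cost the entire benefit of small decision entropy, and exactness forces the structure of a matroid. In particular, the eluder dimension captures models that no submodular information gain can capture.

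Three questions remain open. The first is to close the gap between $2^{\Omega(\sqrt L)}$ and $2^L$ in Section 2.5. The second is whether polylogarithmic entropy together with polylogarithmic $\log|\mathcal G|$ implies an information gain of size $T^{o(1)}$. The third is to describe exactly which polynomials occur in Theorem 4, for which we have given separate necessary and sufficient conditions.

## A Proofs for the existence of potentials

### A.1 Proof of Theorem 1

Define

$$
v_a(\mu)=\sup_{h\in\mathcal H:\ h(a)\ne0}\frac{h(a)^2}{h(a)^2+\sum_b\mu_bh(b)^2}=\frac{V(a\|\mu)}{1+V(a\|\mu)} .
$$

As a supremum of convex functions, $v_a$ is convex. It satisfies $v_a\le1\wedge V\le2v_a$.

For $\nu\in\mathbb N^{\mathcal A}$, let $\Phi_0(\nu)$ be the maximum of $\sum_tv_{a_t}(\mu_{t-1})$ over all sequences with count vector $\nu$. Then $\Phi_0(\nu)\le D_{|\nu|}$. Appending an action shows that $\Phi_0(\nu+e_a)\ge\Phi_0(\nu)+v_a(\nu)$. Set

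$$
\Phi(\mu)=2\sup\{\mathbb E\,\Phi_0(\nu):\ \mathbb E\,\nu=\mu\},
$$

where the supremum is over finitely supported random vectors $\nu\in\mathbb N^{\mathcal A}$. This function is concave and vanishes at $0$.

Since $V$ is nonincreasing in $\mu$, the sequence $D_t$ is subadditive. It is also nondecreasing, so $D_t\le(1+t/T)D_T$. Hence $\Phi(\mu)\le4D_T$ whenever $|\mu|\le T$.

Finally, if $\mathbb E\,\nu=\mu$, then Jensen's inequality gives

$$
\Phi(\mu+e_a)\ge2\,\mathbb E\,\Phi_0(\nu+e_a)\ge2\,\mathbb E\,\Phi_0(\nu)+2v_a(\mu).
$$

Taking the supremum over $\nu$ proves (2). ∎

### A.2 Proof of Lemma 1

Let $r$ be any monotone set function with $r(\emptyset)=0$ that certifies $\mathcal Z$. Keep each observation counted by $\mu$ independently with probability $q$, and let $S_q(\mu)$ be the set of actions kept. Define

$$
\Phi(\mu)=2\int_0^1\mathbb E\,r(S_q(\mu))\,\frac{dq}q,\qquad\text{so that}\qquad \Phi(\mu+e_a)-\Phi(\mu)=2\int_0^1\mathbb E\,r(a\mid S_q(\mu))\,dq .
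$$

Suppose that $a\notin Z\in\mathcal Z$, and put $N=\mu(A\setminus Z)$. Then $S_q(\mu)\subseteq Z$ with probability $(1-q)^N$. The increment is therefore at least $2/(N+1)\ge1\wedge(1/N)$, so $\Phi$ is a potential.

For $|\mu|\le T$ we have $\mathbb E\,r(S_q(\mu))\le r(A)\min\{1,qT\}$. This gives $\gamma_T(\Phi)\le2r(A)\log(eT)$.

For part 1, take $r(S)$ to be the largest length of an eluding sequence within $S$. For part 2, submodularity of $r$ makes the increments of $\Phi$ nonincreasing.

For part 3, let $k(S)$ be the largest length of a sequence in which each term is separated from the union of $S$ and its predecessors. The function $k$ is nonincreasing, and it depends only on which members of $\mathcal Z$ contain $S$. Put $r(S)=2^{k(\emptyset)}-2^{k(S)}$.

If $a$ is separated from $S$, then $k(S\cup\{a\})\le k(S)-1$, so $r(a\mid S)\ge2^{k(S)-1}\ge1$. Otherwise $r(a\mid S)=0$. It remains to compare the increments at sets $S\subseteq S'$. There are three cases.

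- If $a$ is not separated from $S$, both increments vanish.
- If no element of $S'$ is separated from $S$, the increments are equal.
- Otherwise, $r(a\mid S')\le2^{k(S')}\le2^{k(S)-1}\le r(a\mid S)$.

Thus $r$ is submodular. ∎

## B Proofs for the separations

### B.1 Proof of Lemma 2

Fix $c$ and take $\xi,W',i$ from Definition 2. Let $X$ be the set of all values that the points $x_b$, $b\ne c$, can take given $\xi$. This set is a function of $\xi$. By (T1), monotonicity and submodularity,

$$
R\le\mathbb E\,r(\{u_c\}\times W')\le\mathbb E\,r(X)+\mathbb E\sum_{k=1}^nr\big((u_c,W'(k))\mid X\big). \tag{5}
$$

To bound the first term, order $X$ and let $X_{<x}$ denote the predecessors of $x$. Submodularity gives $r(B)\ge\sum_{x\in B\cap X}r(x\mid X_{<x})$. By (T3), each $x\in X$ lies in $B$ with conditional probability at least $p$. Hence $\mathbb E[r(B)\mid\xi]\ge p\,r(X)$.

By (T2), the second term of (5) equals $n\,\mathbb E\,r(x_c\mid X)$. Since $x_1,\dots,x_{c-1}\in X$, we obtain

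$$
R\le\frac1p\,\mathbb E\,r(B)+n\,\mathbb E\,r(x_c\mid x_1,\dots,x_{c-1}).
$$

Average this inequality over $c\in[n]$. The increments on the right add up to $r(B)$, so $R\le(1/p+1)\,\mathbb E\,r(B)$. ∎

### B.2 Proof of Lemma 3

*Value.* Let $r$ be a polymatroid that certifies $\mathcal Z^+$. Condition on the blocks of $W^+$ in the layers below $j$, and let $Y$ be their union. The function $S\mapsto r(Y\cup(\{j\}\times S))-r(Y)$ is a polymatroid on $U\times A$. By (3), it certifies $\mathcal Z$ in every copy. By Lemma 2, layer $j$ adds at least $R/(1+1/p)$ to $r$ in expectation. Summing over $j$ gives the claimed value.

*Height.* Take an eluding sequence for $\mathcal Z^+$. All terms except the last lie in a single set of the form (3), with top layer $j$ and copy $u$. Among these terms, let $y_1,\dots,y_m$ be those in a given layer $l\le j$, in order. They are distinct.

For $k\ge3$, the member of $\mathcal Z^+$ that separates $y_k$ from its predecessors contains $y_1$ and $y_2$. Its part in layer $l$ is therefore either a block or a set $\{u'\}\times Z$. Two distinct points cannot lie both in a common block and in a common copy.

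- If $l<j$, all the $y_k$ lie in one block, so the separating parts are blocks. Then $y_3,\dots,y_m$ is eluding for the family of blocks, and $m\le\ell+2$.
- If $l=j$, all the $y_k$ lie in copy $u$, so the separating parts have the form $\{u\}\times Z$. Then $m\le\operatorname{ht}(\mathcal Z)+2$.

The total length is at most $1+(M-1)(\ell+2)+\operatorname{ht}(\mathcal Z)+2$, which is at most $\operatorname{ht}(\mathcal Z)+M(\ell+3)$. ∎

### B.3 Proof of Theorem 2

Let $J=\lceil5/\epsilon\rceil$, and let $M$ be the largest power of two with $M^J\le T$. Put $\Lambda=J^2\log_2M$ and $H=J\Lambda M^2$. For large $T$ we have $1\le\Lambda\le M$.

**Step 1: the instances.** We construct instances $(A_j,\mathcal Z_j,W_j)$ for $0\le j\le J$ with these properties:

- the size is $M^j$ and the value is $(M/2^J)^j$;
- $|A_j|=M^{j(j+1)/2}\le2^\Lambda$;
- a uniformly chosen entry of $W_j$ is uniform on $A_j$.

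Start with a single point and $\mathcal Z_0=\{\emptyset\}$. This instance has size, value and height 1.

Given instance $j<J$, put $n=M^j$ and identify $A_j$ with $\{0,1\}^s$, where $s\le\Lambda\le M$. Choose distinct elements $z_1,\dots,z_s$ of the field $\mathbb F_M$, and distinct polynomials $f_1,\dots,f_n$ of degree less than $J$ over $\mathbb F_M$. The sets

$$
S_c=\{(k,f_c(z_k)):k\in[s]\}\subseteq[s]\times\mathbb F_M
$$

have pairwise intersections of size at most $J-1$. Let $U=[n]$. For a uniform seed $\omega\in\{0,1\}^{[s]\times\mathbb F_M}$, define $x_c=(c,\omega|_{S_c})$.

We check Definition 2 for a fixed $c$. Let $\xi$ be the seed bits outside $S_c$. Generate the remaining bits as $W'(i)$, with $W'$, $i$ and $\xi$ independent. These bits are uniform, by the third property above. Conditions (T1) and (T2) are immediate. Given $\xi$, each other point is uniform on at most $2^{J-1}$ values. So (T3) holds with $p=2^{1-J}$, and $1+1/p\le2^J$.

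There are at most $2^{\Lambda M}$ blocks. Consider an eluding sequence within one block. Each of its terms must read a seed position that its predecessors do not read, since otherwise every block containing the predecessors would contain it too. So the depth is at most $\Lambda M$.

Lemma 3 now gives instance $j+1$, which has the three required properties. Counting the sets (3) gives $|\mathcal Z_{j+1}|\le M^{j+1}2^{\Lambda M(M-1)}|\mathcal Z_j|$. Writing $A=A_J$ and $\mathcal Z=\mathcal Z_J$, we conclude that

$$
\operatorname{ht}(\mathcal Z)\le1+JM(\Lambda M+3)\le3H,\qquad \log_2|\mathcal Z|\le\Lambda+J\Lambda M(M-1)\le H-1 .
$$

**Step 2: the model.** Take independent uniform signs $\sigma_{Z,a}\in\{-1,1\}$. For $Z\in\mathcal Z\cup\{A\}$, define

$$
g_Z(a)=\tfrac12+\tfrac12\,\sigma_{Z,a}\mathbf 1\{a\notin Z\}.
$$

Let $\mathcal A=A$, let $\mathcal G$ consist of these functions, and let $f^*=g_A\equiv\frac12$. Then $|\mathcal G|\le2^H$.

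If $a$ is separated from $S$, then $V(a\|\mathbf 1_S)=\infty$. So for any information gain $\Phi$, the polymatroid $S\mapsto\Phi(\mathbf 1_S)$ certifies $\mathcal Z$. Whatever the signs are,

$$
\gamma_T(\Phi)\ge\mathbb E\,\Phi(\mathbf 1_{W_J})\ge2^{-J^2}M^J\ge2^{-J^2-J}\,T .
$$

**Step 3: the decision entropy.** Let $\mathcal Y$ be the family of agreement sets $\{a:g(a)=g'(a)\}$ for $g,g'\in\mathcal G$. We claim that $\operatorname{ht}(\mathcal Y)\le21H^2$ for some choice of signs.

Put $L=21H^2+1$. An eluding sequence of length $L$ gives a tuple $(a_k,Z_k,Z_k')_{k\le L}$ such that $g_{Z_k}$ and $g_{Z_k'}$ agree at $a_1,\dots,a_{k-1}$ and differ at $a_k$. Such a tuple has three properties that do not involve the signs.

1. The $a_k$ are distinct, and $a_k\notin Z_k\cap Z_k'$.
2. For $m<k$, the action $a_m$ lies in both or in neither of $Z_k$ and $Z_k'$.
3. The pairs $\{Z_k,Z_k'\}$ are the distinct edges of a forest. Indeed, if $k$ were the smallest index on a cycle, agreement at $a_k$ along the other edges would force agreement along edge $k$.

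Fix any tuple with these properties. Call a pair $m<k$ *accidental* if $a_m$ lies in neither $Z_k$ nor $Z_k'$. A set of indices with no accidental pair gives an eluding sequence for $\mathcal Z$, so it has at most $3H$ elements. By Turán's theorem, the number of accidental pairs is at least

$$
\frac L2\Big(\frac L{3H}-1\Big)>3HL .
$$

Each accidental pair requires $\sigma_{Z_k,a_m}=\sigma_{Z_k',a_m}$. By properties 1 and 3, these events are independent, each with probability $\frac12$. There are at most $2^{3HL}$ tuples, so a union bound proves the claim.

All nonzero differences have magnitude between $\frac12$ and $1$, so $\bar V\le4V_{\mathcal Y}$. Lemma 1 gives $\bar D_t\le168H^2\log(et)$ for all $t$. Since $H^2=O_\epsilon(T^{4/J}\log^2T)$ and $4/J<\epsilon$, both $\bar D_T$ and $H$ are at most $T^\epsilon$ for large $T$. Finally, $|\mathcal A|\le T^J$. ∎

### B.4 Proof of Theorem 3

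**Lemma 4.** *Every instance of size $n$ has a $\frac12$-transversal of depth at most $8\log_2n+3$.*

*Proof.* Fix functions $\eta_{bc}:[n]\to\mathbb F_2$ for $b\ne c$, to be chosen below. For each $c\in[n]$, draw a copy $W_c$ of $W$, a uniform index $i_c\in[n]$ and a uniform bit $\beta_c\in\mathbb F_2$, all independently. Define

$$
u_b=\Big(b,\ \big(W_c,\ \eta_{bc}(i_c)+\beta_c\big)_{c\ne b}\Big),\qquad x_b=\big(u_b,\ W_b(i_b)\big).
$$

For a fixed $c$, let $\xi$ consist of all the variables except $i_c$ and $\beta_c$, and take $W'=W_c$ and $i=i_c$. Conditions (T1) and (T2) hold. Given $\xi$, each other point depends on a single uniform bit, so (T3) holds with $p=\frac12$.

To bound the depth, define

$$
K(c,i,i',\delta)=\{b\ne c:\ \eta_{bc}(i)+\eta_{bc}(i')=\delta\}.
$$

Consider two blocks that share at least two points, and mark the variables of the second with primes. Each $c$ differs from the index of one of the shared points. Hence $W_c=W_c'$ for all $c$, and $i_c=i_c'$ implies $\beta_c=\beta_c'$. Since the entries of $W_c$ are distinct, the set of indices at which the two blocks agree is exactly

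$$
\bigcap_{c:\ i_c\ne i_c'}K(c,i_c,i_c',\beta_c+\beta_c').
$$

Put $\tau=\lfloor4\log_2n\rfloor+2$. Suppose that some block contains an eluding sequence with indices $b_1,\dots,b_{2\tau}$. For each $k>\tau$, the formula above gives a set $K(c,i_c,i',\delta)$, with $i'\ne i_c$, that contains $b_1,\dots,b_{k-1}$ but not $b_k$. These $\tau$ sets are distinct and all contain $b_1,\dots,b_\tau$. Their pairs $(c,i')$ are also distinct, because containing $b_1$ determines $\delta$.

Now choose the functions $\eta_{bc}$ independently and uniformly. A fixed configuration of this kind imposes $\tau^2$ independent linear equations on their values. There are at most $n^\tau(2n^3)^\tau$ configurations, and $2n^4<2^\tau$. So for some choice of the $\eta_{bc}$ no configuration occurs, and the depth is at most $2\tau-1\le8\log_2n+3$. ∎

Choose an integer $M$ with $M^\epsilon\ge3$, and let $J=\lfloor\log_MT\rfloor$. Starting from a single point, apply Lemmas 4 and 3 a total of $J$ times. The resulting instance $(A,\mathcal Z,W)$ has size at most $T$. Its value is $(M/3)^J\ge(T/M)^{1-\epsilon}$, and its height is at most $1+JM(8\log_2T+6)=O_\epsilon(\log^2T)$.

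List $\mathcal Z$ as $Z_1,Z_2,\dots$. Let $\mathcal G$ consist of $f^*=0$ and the functions $2^{-k}\mathbf 1_{A\setminus Z_k}$. Then $V=V_{\mathcal Z}$, so every information gain has $\gamma_T\ge(T/M)^{1-\epsilon}$.

Distinct $g,g'\in\mathcal G$ satisfy, at every action,

$$
\tfrac15(g^2+g'^2)\le(g-g')^2\le g^2+g'^2 .
$$

A ratio of sums is at most the larger of the two ratios, so $\bar V\le5V_{\mathcal Z}$. Lemma 1 then gives $\bar D_t\le10\operatorname{ht}(\mathcal Z)\log(et)$ for all $t$. ∎

## C Proofs for path independent models

### C.1 Proof of Theorem 4

Write $V_a=V(a\|\cdot)$. From (1),

$$
\frac1{V_a(\mu)}=\mu_a+\inf_{h:\ h(a)\ne0}\ \sum_{b\ne a}\mu_b\frac{h(b)^2}{h(a)^2}. \tag{6}
$$

This function is concave, nondecreasing and homogeneous of degree one. On the open orthant it is positive and continuous.

*Sufficiency.* If (4) holds, multi-affinity gives $P(\mu+e_a)=P(\mu)(1+V_a(\mu))$. So we can take $\Psi=\log P$ and $\psi(v)=\log(1+v)$.

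*Necessity.* Take a closed axis-parallel polygon with positive rational vertices. Dilate it by an integer $N$ that makes the vertices integral. The unit increments of $\Psi$ around the dilated polygon sum to zero. As $N\to\infty$, we have $\psi(V_a(N\mu))=(1+o(1))V_a(\mu)/N$ uniformly on compact sets. The sums are thus Riemann sums, and $\sum_aV_a\,d\mu_a$ integrates to zero around the polygon. By continuity, the same holds for polygons with positive real vertices.

It follows that there is a $C^1$ function $\varphi$ on the open orthant with $\partial_a\varphi=V_a$. Put $P=e^\varphi$. The infimum in (6) does not depend on $\mu_a$, so integrating in $\mu_a$ shows that $P$ is affine in $\mu_a$. This holds for every $a$, so $P$ is a multi-affine polynomial.

The gradient of $\varphi(2\mu)-\varphi(\mu)$ vanishes. Hence $P(2\mu)/P(\mu)$ is constant, and $P$ is homogeneous. The coefficient of $\prod_{a\in S}\mu_a$ equals $\lim_{s\to\infty}s^{-|S|}P(s\mathbf 1_S)$, which is nonnegative. Finally, (6) shows that $V_a(\mu+\delta\mathbf 1)\to V_a(\mu)$ as $\delta\downarrow0$. This extends (4) to boundary points with $P(\mu)>0$.

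*Part 1.* The increments were computed above, and they are nonincreasing because $V_a$ is. For concavity, choose a monomial $\mu_{a_1}\cdots\mu_{a_d}$ of $P$. Put $P_0=P$ and $P_j=\partial_{a_j}P_{j-1}$. Letting $\mu_{a_1}=\dots=\mu_{a_{j-1}}\to\infty$ in the concave function $P/\partial_{a_j}P$ shows that $P_{j-1}/P_j$ is concave. It is also positive. Since $P_d$ is constant, $\log P=\log P_d+\sum_j\log(P_{j-1}/P_j)$ is concave.

*Part 2.* This also follows from [17], but a direct argument is short. Let $\rho(S)$ be the degree of $P$ in the variables of $S$, so that

$$
\rho(S)=\lim_{s\to\infty}\frac{\log P(\mathbf 1+s\mathbf 1_S)}{\log s}.
$$

Since $\partial_a\log P$ is nonincreasing, $\rho$ is a limit of submodular functions. It is also monotone and integer-valued, with $\rho(S)\le|S|$. So it is the rank function of a matroid. A set of size $d$ has rank $d$ exactly when it indexes a monomial of $P$.

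*Part 3.* Normalize the largest coefficient of $P$ to be 1. The sum telescopes to $\log P(\mu_T)$. The value $P(\mu_T)$ is at most the number of $d$-subsets of the $T$ rounds, which gives the upper bound.

For the lower bound, cycle through all the actions. In the $k$-th cycle we have $\mu\le k\mathbf 1$. By Euler's identity, this cycle contributes at least $\sum_aV_a(k\mathbf 1)=d/k$. Summing over $k\le T/|\mathcal A|$ gives the claim.

*Part 4.* If the groups exist, take $\Psi=\sum_G\sum_{k=1}^{\mu(G)-1}1/k$, where $G$ ranges over the groups. Conversely, suppose that $\psi(v)=v$ works, and fix $a\ne b$. The gauge $\log(1+v)$ works as well. So the two pairs

$$
\{V_a(\mu),\,V_b(\mu+e_a)\}\qquad\text{and}\qquad\{V_b(\mu),\,V_a(\mu+e_b)\}
$$

have the same sum and the same product, and therefore coincide. Thus, at every integer $\mu\ge\mathbf 1$, either $V_a(\mu)=V_b(\mu)$ or $V_a(\mu)=V_a(\mu+e_b)$. By (4), the polynomial

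$$
(\partial_aP-\partial_bP)\,(\partial_aP\,\partial_bP-P\,\partial_a\partial_bP)
$$

vanishes at all these points. So one of its two factors is identically zero.

Group the actions according to the polynomial $\partial_aP$. If $b$ is in the group of $a$, then $\partial_a\partial_bP=\partial_a^2P=0$, so $\partial_b(1/V_a)=1$. Otherwise the second factor vanishes, so $\partial_b(1/V_a)=0$. By homogeneity, $1/V_a$ is the total count of the group of $a$. ∎

### C.2 Proof of Theorem 5

A homogeneous real stable polynomial is hyperbolic with respect to every positive vector. By Gårding's theorem [19], the component $K$ of $\{P\ne0\}$ that contains the open orthant is a convex cone. Its dual cone $K^*$ lies in $\mathbb R_+^{\mathcal A}$. Let $\mathcal G=\{\sqrt w:\ w\in K^*\cap[0,1]^{\mathcal A}\}$, with square roots taken coordinatewise, and let $f^*=0$.

Fix $\mu>0$ and $s\ge0$. By (1), we have $1/V_a(\mu)\ge s$ if and only if $\langle w,\mu-se_a\rangle\ge0$ for all $w\in K^*$. By duality, this says that $\mu-se_a$ lies in the closure of $K$.

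Now $P(\mu-se_a)=P(\mu)-s\,\partial_aP(\mu)$. For $s<P(\mu)/\partial_aP(\mu)$, the polynomial is positive on the segment from $\mu$ to $\mu-se_a$, so the segment lies in $K$. For $s>P(\mu)/\partial_aP(\mu)$, the polynomial is negative at $\mu-se_a$, so this point is outside the closure of $K$. Hence (4) holds on the open orthant. It extends to the boundary as in Appendix C.1. ∎

### C.3 Proof of Corollary 1

Let $P$ and $\rho$ be the polynomial and rank function of the larger model, where discarded actions have rank zero. Suppose that $a$ is separated from $S$ by the family $\mathcal Z$ of Appendix B.3. Then some error function vanishes on $S$ but not at $a$. So $V(a\|\mathbf 1+s\mathbf 1_S)$ stays bounded away from zero as $s\to\infty$.

If $\rho(S\cup\{a\})=\rho(S)$, then $\partial_aP$ would have smaller degree than $P$ in the variables of $S$. By (4), the divergence would then tend to zero, a contradiction. So $\rho$ certifies $\mathcal Z$, and $d\ge\mathbb E\,\rho(W_J)\ge cT$. ∎
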